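\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{example}[definition]{Example}

\newcommand{\Ordo}{\mathcal{O}}
\newcommand{\pot}{\textsc{POT}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Turn}{\mathrm{Turn}}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\Cycl}{\mathrm{Cycl}}
\newcommand{\eps}{\varepsilon}

\title[A Trichotomy for Partially Ordered Time]{A Fine-Grained Trichotomy for Partially Ordered Time under the Satisfiability Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Binary constraints over partially ordered time can be checked for consistency in $2^{\Ordo(n\log n)}$ time by enumerating ordered partitions, although $n$ events admit $2^{\Theta(n^2)}$ partial orders. We determine how far this saving extends. Let $\Gamma$ be any finite set of relations, of any arity, definable over the random partial order. We prove that either $\Gamma$ has one of four explicit closure properties, and enumerating ordered partitions solves $\CSP(\Gamma)$, or 3-SAT with $N$ clauses reduces to $\CSP(\Gamma)$ with only $N^{1/2+o(1)}$ variables. Assume the \emph{satisfiability hypothesis}, that 3-SAT has no $2^{\Ordo(N^{1-\eps})}$ time algorithm. Then every such problem is in P, has complexity $2^{n^{1\pm o(1)}}$, or has complexity $2^{n^{2\pm o(1)}}$. Spatial reasoning has no such gap. Under the same hypothesis, for every integer $r\geq1$, adding a single relation to RCC-5 gives a problem of complexity $2^{n^{1+1/r\pm o(1)}}$.
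\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In \emph{qualitative reasoning} one describes time or space by relations between objects, without reference to coordinates~\cite{dylla}. The events of a distributed system are a standard example. They are only partially ordered~\cite{lamport}, so an event may precede another ($<$), follow it ($>$), coincide with it ($=$), or be concurrent with it ($\parallel$). In the consistency problem for \emph{partially ordered time} (\pot) we are given, for some pairs among $n$ events, a list of permitted relations, and we ask whether a partial order respects all lists.

There are $2^{\Theta(n^2)}$ partial orders to choose from, but \pot{} is solvable in $2^{\Ordo(n\log n)}$ time. The reason is that it suffices to guess a topological sorting of the solution, after which the remaining choices can be made greedily. This is the starting point of the algorithm of Eriksson \& Lagerkvist~\cite{EL}.

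Many natural requirements involve more than two events. An event may have to lie between two others, one precedence may imply another, or a request $x$ may have to precede at least one of two replies $y$ and $z$. Every finite set $\Gamma$ of such relations defines a constraint satisfaction problem $\CSP(\Gamma)$, and these are known as the \emph{Poset-SAT} problems~\cite{KP}. In this paper we ask for which $\Gamma$ a topological sorting is enough, and whether anything substantially better than exhaustive search is available for the others. One might expect a range of running times between $2^{n\log n}$ and $2^{n^2}$. We show that, under a weak assumption on 3-SAT, such a range exists for spatial reasoning but not for partially ordered time.

\subsection*{Related work}
The border between P and NP-completeness is well understood. Broxvall \& Jonsson~\cite{BJ} located it for the point algebra of partially ordered time with disjunctions, Bodirsky \& K\'ara~\cite{BK} for all languages over linear time, and Kompatscher \& Pham~\cite{KP} for all Poset-SAT problems. Bodirsky \& Bodor~\cite{BB} did the same for the first-order expansions of the basic relations of the region connection calculus RCC-5. These classifications do not distinguish between NP-complete problems. Their main tool, primitive positive definitions, spends new variables on every constraint, and can thus turn $n$ variables into $n^2$ or more.

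On the algorithmic side, enumeration of orders was developed by Jonsson \& Lagerkvist~\cite{JL} and by Jonsson et al.~\cite{JLO}. It solves \pot{} and RCC-5 in $\Ordo^*((0.368n)^n)$ time, where $\Ordo^*$ hides polynomial factors. For \pot{} this was lowered to $\Ordo^*((0.2601n)^n)$ in~\cite{EL}. Bounds of the form $o(n)^n$ are now known for Allen's interval algebra~\cite{ELallen} and for RCC-8~\cite{LGE}, which subsumes \pot. The lower bounds of~\cite{JLO} exclude $2^{o(n)}$ time under the \emph{exponential-time hypothesis} (ETH). We know of no earlier result showing that some Poset-SAT problem needs $2^{n^{1+\eps}}$ time.

Refutations of ETH were announced in 2026~\cite{claude,MP,openai}. We therefore use the older and weaker \emph{satisfiability hypothesis} (SH) of Stearns \& Hunt~\cite{SH}, which only excludes $2^{\Ordo(N^{1-\eps})}$ time for 3-SAT with $N$ clauses. The new algorithms do not contradict it~\cite{MIT}.

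\subsection*{Our contribution}
We classify all Poset-SAT problems, under SH and up to a factor $n^{o(1)}$ in the exponent. After the background in Section~\ref{sec:prelim}, we introduce in Section~\ref{sec:partial} the \emph{sortable} languages. They are defined by four closure properties that can be checked by inspecting the relations. Theorem~\ref{thm:main} gives the following picture.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
Language & Upper bound & Lower bound under SH\\ \hline
sortable, in P & polynomial & \\
sortable, NP-complete & $\Ordo^*((0.531n)^n)$ & $2^{n^{1-o(1)}}$\\
not sortable & $2^{\Ordo(n^2)}$ & $2^{n^{2-o(1)}}$
\end{tabular}
\end{center}

The main work is the last row. It says that, under SH, every problem that can be solved in $2^{\Ordo(n^{2-\eps})}$ time by any method can be solved by enumerating ordered partitions. It already applies to the two relations $x\parallel y$ and $x<y\vee x<z$. The hypothesis cannot be weakened, since the lower bound for any one non-sortable language is equivalent to SH.

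The proof stores $n^{2-o(1)}$ bits in the pairs of $n$ events. The obstacle is transitivity, which makes different pairs interfere. We control it by placing events on lines in a lattice and using strict convexity. This idea goes back to Behrend~\cite{behrend} and Ruzsa \& Szemer\'edi~\cite{RS}. It was used for unique paths in layered graphs by Alon~\cite{alon} and Hesse~\cite{hesse}, and in hardness reductions by Dell \& van Melkebeek~\cite{DvM}. Here the bits must also communicate, and we arrange the lines so that they can follow a Bene\v{s} network~\cite{benes}. A second ingredient lets quadratically many binary constraints share linearly many auxiliary variables. This is what allows us to use the structure theory of~\cite{KP,PPPPS} without squaring the number of variables.

In Section~\ref{sec:rcc} we show that the gap disappears if we pass from events to regions. For each $r\geq1$ we give an expansion of RCC-5 that is solvable in $2^{\Ordo(n^{1+1/r}\log^2n)}$ time and that, under SH, needs $2^{n^{1+1/r-o(1)}}$ time (Theorem~\ref{thm:rcc}). Section~\ref{sec:conc} discusses what remains open.

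\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$. A \emph{language} $\Gamma$ is a finite set of relations over a domain $D$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{$\CSP(\Gamma)$\\[2pt]
\textbf{Instance:} A set $V$ of $n$ variables and a set of constraints $R(v_1,\dots,v_k)$ with $R\in\Gamma$ and $v_i\in V$.\\
\textbf{Question:} Does some $f\colon V\to D$ map the tuple of each constraint into its relation?}}
\medskip

The language is fixed, so instances have size polynomial in $n$, and all hidden constants may depend on $\Gamma$. The \emph{exponent} of $\CSP(\Gamma)$ is the infimum of all $a>0$ for which the problem is solvable in $2^{\Ordo(n^a)}$ time.

\begin{definition}
The \emph{satisfiability hypothesis} (SH) states that there is no $\eps>0$ such that 3-SAT with $N$ clauses is solvable in $2^{\Ordo(N^{1-\eps})}$ time.
\end{definition}

We use two facts about satisfiability. First, 3-SAT has a linear-size reduction to positive 1-in-3-SAT~\cite{schaefer}. The second is the sparsification lemma~\cite{IPZ}, with the bound of~\cite{CIP}. For every $K$ there is a $C$ with the following property. Given $\eta\in(0,1]$ and a $K$-CNF formula with $\nu$ variables, one can compute in $\Ordo^*(2^{\eta\nu})$ time an equivalent disjunction of at most $2^{\eta\nu}$ $K$-CNF formulas, each with at most $C\nu/\eta^C$ clauses.

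Let $\PP=(P,\leq)$ be the \emph{random partial order}, the countable homogeneous poset that contains every finite poset. Finite posets can be \emph{amalgamated}: if two of them induce the same order on their intersection, then both are induced subposets of a poset on their union.

\begin{definition}
A \emph{scenario} over a finite set $V$ is a reflexive and transitive relation $p\subseteq V^2$. We write $x=_py$ if $p$ contains both $(x,y)$ and $(y,x)$, we write $x<_py$ if it contains only $(x,y)$, and $x\parallel_py$ if it contains neither. An \emph{ordered partition} is a scenario without incomparable pairs.
\end{definition}

The ordered partitions of an $n$-element set can be listed in $\Ordo^*((0.531n)^n)$ time and polynomial space (cf.~\cite{JL,JLO}). A tuple $(a_1,\dots,a_k)\in P^k$ has the scenario $\{(i,j):a_i\leq a_j\}$. A relation is first-order definable in $\PP$ exactly when membership depends only on the scenario, so we identify such a relation with a set of scenarios over $[k]$. A \emph{poset language} is a finite set of such relations. A solution to an instance may be given as a map into $\PP$, as a map into any finite poset, or as a scenario over $V$. The problem \pot{} is obtained by taking all binary relations.

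We next recall the symmetries of $\PP$ from Pach et al.~\cite{PPPPS}; see also~\cite[Section~4]{KP}. Let $U$ be an upward closed subset of a poset. The \emph{turn} at $U$ keeps the order inside $U$ and inside its complement. For $x\notin U$ and $u\in U$, it changes $x<u$ into $x\parallel u$, and $x\parallel u$ into $u<x$. The relation $\Cycl(x,y,z)$ holds if some cyclic shift $(x',y',z')$ of $(x,y,z)$ satisfies either $x'<y'<z'$, or $x'<y'$ with $z'$ incomparable to both. A permutation $g$ \emph{reverses} $\Cycl$ if $\Cycl(x,y,z)\Leftrightarrow\Cycl(g(y),g(x),g(z))$. There are three closed groups strictly between $\Aut(\PP)$ and the full symmetric group, called $\Rev$, $\Turn$ and $\Max$. We only need the following properties.
\begin{enumerate}
\item[(G1)] Every element of $\Rev$ preserves or reverses the order. Both $\Rev$ and $\Max$ contain an order-reversing permutation.
\item[(G2)] Every element of $\Turn$ preserves $\Cycl$. Every element of $\Max$ preserves or reverses $\Cycl$.
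\item[(G3)] Every turn of a finite subposet of $\PP$ is realized by an element of $\Turn$, and $\Turn\subseteq\Max$.
\end{enumerate}

An \emph{endomorphism} of $\Gamma$ is a map $P\to P$ that preserves every relation of $\Gamma$. The language is a \emph{model-complete core} if every endomorphism agrees with some automorphism on each finite set. In that case every orbit of tuples under $\Aut(\Gamma)$ is \emph{pp-definable}, that is, definable from $\Gamma$ and equality by conjunction and existential quantification~\cite{cores}.

\begin{theorem}[Kompatscher \& Pham~\cite{KP}]\label{thm:KP}
Let $\Gamma$ be a poset language.
\begin{enumerate}
\item At least one of the following holds: $\Gamma$ has a constant endomorphism; it has an endomorphism that preserves $\parallel$ and maps onto an antichain; it has an endomorphism that preserves $<$ and maps onto a chain; or it is a model-complete core and $\Aut(\Gamma)$ is $\Aut(\PP)$, $\Rev$, $\Turn$, $\Max$ or the full symmetric group.
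\item $\CSP(\Gamma)$ is in P, or positive 1-in-3-SAT has a pp-interpretation in an expansion of the model-complete core of $\Gamma$ by finitely many constants.
\end{enumerate}
\end{theorem}

Part (1) is Proposition~21 in the arXiv version of~\cite{KP}. Part (2) is the dichotomy of its Section~9, which builds on~\cite{BK}. The standard reductions for pp-interpretations and constants~\cite{book} replace each variable and constraint by a gadget of constant size. Thus, in the second case of (2), 3-SAT with $N$ clauses reduces to $\CSP(\Gamma)$ with $\Ordo(N)$ variables.

Finally, we use the Ramsey property of posets with a linear extension~\cite{PTW}. For every finite such structure $Q$ there is a finite such structure $Q'$ so that, whenever the incomparable pairs of $Q'$ are given three colours, some copy of $Q$ in $Q'$ has all its incomparable pairs in one colour.

\section{Partially Ordered Time}\label{sec:partial}

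We first define the sortable languages and solve them. We then show that the failure of sortability, however it occurs, lets us encode a formula of almost quadratic size.

\subsection{Definitions}

\begin{definition}
An ordered partition $T$ \emph{sorts} a scenario $p$ if $x=_py\Leftrightarrow x=_Ty$ and $x<_py\Rightarrow x<_Ty$ for all $x,y$. Two scenarios are \emph{aligned} if some ordered partition sorts both.
\end{definition}

Every scenario is sorted by some ordered partition. If $T$ sorts $p$ and $q$, then it also sorts the scenario $p\cap q$.

\begin{definition}\label{def:sortable}
A poset language $\Gamma$ is \emph{sortable} if it has at least one of the following properties.
\begin{enumerate}
\item[(S1)] Every non-empty $R\in\Gamma$ contains the scenario in which all entries are equal.
\item[(S2)] For all $R\in\Gamma$ and $p\in R$ we have $p\cap p^{-1}\in R$.
\item[(S3)] For all $R\in\Gamma$ and $p\in R$, every ordered partition that sorts $p$ is in $R$.
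\item[(S4)] For all $R\in\Gamma$ and all aligned $p,q\in R$ we have $p\cap q\in R$.
\end{enumerate}
\end{definition}

The first three properties say that a solution can be flattened to a point, an antichain or a chain. The fourth is the one behind the algorithms for \pot.

\begin{example}
Two aligned scenarios over two points are comparable under inclusion. Hence every binary relation satisfies (S4). So do the relations $(x<y<z)\vee(z<y<x)$ and $(x<y)\rightarrow(u<v)$, and \pot{} remains sortable when they are added.

Now let $R(x,y,z)$ be $x<y\vee x<z$, and let $\Gamma=\{R,\parallel\}$. The relation $R$ violates (S1) and (S2), and $\parallel$ violates (S3). The scenario whose only strict comparison is $x<y$ is aligned with the one whose only strict comparison is $x<z$. Both are in $R$ and their intersection is not. Thus $\Gamma$ is not sortable.
\end{example}

\subsection{The algorithm}

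The following lemma extends the treatment of binary constraints in~\cite{EL,JLO}.

\begin{lemma}\label{lem:alg}
If $\Gamma$ is sortable then $\CSP(\Gamma)$ is solvable in $\Ordo^*((0.531n)^n)$ time and polynomial space.
\end{lemma}
\begin{proof}
We enumerate the ordered partitions $T$ of $V$. Under (S1) or (S3), a satisfiable instance has some $T$ as a solution. Under (S2), it has a solution of the form $T\cap T^{-1}$.

Under (S4), we decide for each $T$ whether $T$ sorts a solution. Introduce a Boolean variable $b_{xy}$, meaning $x\leq y$, for all $x,y\in V$. Require $b_{xy}$ if $x=_Ty$, require $\neg b_{xy}$ if $y<_Tx$, and add all clauses $b_{xy}\wedge b_{yz}\rightarrow b_{xz}$. The models of these Horn clauses are the scenarios sorted by $T$. For each constraint, consider the scenarios over its variables that satisfy it and are sorted by the restriction of $T$. By (S4) they are closed under intersection, so they are the models of a Horn formula of constant size~\cite{schaefer}. The conjunction of all these Horn formulas can be solved in polynomial time.
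\end{proof}

\subsection{The lower bound}

We begin with the consequences of violating (S1)--(S3).

\begin{lemma}\label{lem:core}
If $\Gamma$ is not sortable then it is a model-complete core, and $\Aut(\Gamma)$ is $\Aut(\PP)$, $\Rev$, $\Turn$ or $\Max$.
\end{lemma}
\begin{proof}
We exclude the other cases of Theorem~\ref{thm:KP}(1). A constant endomorphism gives (S1), and invariance under all permutations gives (S2). For the remaining two cases let $p\in R\in\Gamma$, and let $Q$ be the poset of $=_p$-classes.

Suppose that an endomorphism $g$ preserves $\parallel$ and maps onto an antichain. Replace each element of $Q$ by an antichain of size $|Q|$, and embed the result in $\PP$. Since $g$ is injective on each of these antichains, we can greedily pick one element from each so that the images are distinct. Thus $g$ maps a copy of $Q$ injectively to an antichain, and $p\cap p^{-1}\in R$. This gives (S2).

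Suppose that $g$ preserves $<$ and maps onto a chain. Let $T$ sort $p$, and view $T$ as a linear extension of $Q$. Append three elements $a,b,c$ in this order, with $a<c$ as the only new comparability. Embed the poset $Q'$ given by the Ramsey property in $\PP$. Colour each incomparable pair, with $x$ before $y$ in the linear extension, by the relation between $g(x)$ and $g(y)$. In a monochromatic copy the colour cannot be $=$ or $>$, since then $g(a)\geq g(b)\geq g(c)$. So the colour is $<$, and $g$ maps the copy of $Q$ to a chain ordered as $T$. Hence $T\in R$, which gives (S3).
\end{proof}

Next we make the binary relations $<$ and $\not\leq$ available. We will need almost $n^2$ such constraints, so they cannot have private auxiliary variables. The key observation is that all constraints of one kind with the same first argument can use the same ones.

\begin{lemma}\label{lem:binary}
If $\Gamma$ is not sortable then there is a polynomial-time reduction from $\CSP(\Gamma\cup\{<,\not\leq\})$ to $\CSP(\Gamma)$ that maps $n$ variables to $\Ordo(n)$ variables.
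\end{lemma}
\begin{proof}
We first replace $\not\leq$ by $\parallel$. For each variable $v$ add a variable $v^+$ and the constraint $v<v^+$, and replace each constraint $u\not\leq v$ by $u\parallel v^+$. The new constraints imply the old ones. Conversely, an old solution is extended by making each $v^+$ a new maximal element that lies above exactly the elements at or below $v$. It remains to eliminate $<$ and $\parallel$.

Let $G=\Aut(\Gamma)$. For $\beta\in\{<,\parallel\}$ let $Q_\beta=\{x,y,c_0,c_1,c_2\}\subseteq P$, where $x\mathrel\beta y$, $c_1<c_2$, and all other pairs are incomparable. By Lemma~\ref{lem:core} the $G$-orbit of this tuple has a pp-definition. Let $W_\beta\subseteq P$ consist of $Q_\beta$ and witnesses for the quantifiers in this definition. Then
\begin{itemize}
\item[$(*)$] every map $W_\beta\to P$ that preserves the relations of $\Gamma$ agrees on $Q_\beta$ with an element of $G$.
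\end{itemize}
Add three variables $c_0,c_1,c_2$ to the instance. For each old variable $v$ and each $\beta$, add a copy $Z_{v,\beta}$ of $W_\beta\setminus Q_\beta$. Replace each constraint $v\mathrel\beta u$ by all $\Gamma$-constraints that hold in $W_\beta$, with $v$ for $x$, with $u$ for $y$, and with $Z_{v,\beta}$ for $W_\beta\setminus Q_\beta$. The result has $\Ordo(n)$ variables.

Suppose that the old instance has a solution $f$ in a finite poset $M$. Add $c_0,c_1,c_2$ to $M$, with $c_1<c_2$ as the only new comparability. Consider a pair $(v,\beta)$ for which the subposet
\[Y=\{f(u): v\mathrel\beta u\text{ is a constraint}\}\]
is non-empty. In $W_\beta$, rename $x$ to $f(v)$, rename $W_\beta\setminus Q_\beta$ to $Z_{v,\beta}$, and substitute the poset $Y$ for $y$, so that each element of $Y$ relates to the rest as $y$ did. The resulting poset meets $M$ in $Y\cup\{f(v),c_0,c_1,c_2\}$, where the two orders agree. Replace $M$ by their amalgam, and continue with the next pair. In the end each replaced constraint sees an induced copy of $W_\beta$, so the new instance is satisfiable.

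Conversely, let $h$ be a solution in $\PP$ to the new instance. Composing $h$ with an element of $G$ gives another solution. If $G$ is $\Turn$ or $\Max$, we use (G3) three times on the image of $h$. Turning at the set of elements strictly above $h(c_0)$ makes $h(c_0)$ maximal. Turning at $\{h(c_0)\}$ then makes it minimal. Turning at the set of elements now strictly above it makes it incomparable to all other elements of the image.

Consider a replaced constraint $v\mathrel\beta u$, and the element $g\in G$ that $(*)$ provides for it. We claim that $g$ preserves or reverses the order on $\{x,y,c_1,c_2\}$, and that reversal requires $G\in\{\Rev,\Max\}$. For $G\subseteq\Rev$ this follows from (G1). Otherwise it follows from (G2), because $\Cycl(s,s',c)$ is equivalent to $s<s'$ whenever $c$ is incomparable to $s$ and $s'$, and this applies both to $c_0$ and to $g(c_0)=h(c_0)$.

Which alternative occurs is determined by the order of $h(c_1)$ and $h(c_2)$, so it is the same for all replaced constraints. If it is reversal, compose $h$ with an order-reversing element of $G$. Now $h$ satisfies every constraint $v\mathrel\beta u$, and therefore the old instance.
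\end{proof}

The failure of (S4) gives a gadget that must choose between two comparabilities.

\begin{lemma}\label{lem:gadget}
If $\Gamma$ is not sortable then there is an instance $H$ of $\CSP(\Gamma\cup\{<,\not\leq\})$ on variables $z_1,\dots,z_k$, and there are pairs $e_0=(u_0,v_0)$ and $e_1=(u_1,v_1)$ with $1\leq u_\alpha<v_\alpha\leq k$, such that the following holds. Here solutions are viewed as scenarios over $[k]$.
\begin{enumerate}
\item Every solution of $H$ is contained in the usual order of $[k]$, and contains $e_0$ or $e_1$.
\item For $\alpha\in\{0,1\}$, some solution $p_\alpha$ contains $e_\alpha$ but not $e_{1-\alpha}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $p,q\in R\in\Gamma$, both sorted by $T$, with $p\cap q\notin R$. Number the classes of $T$ increasingly by $1,\dots,k$. Then $p$ and $q$ become partial orders on $[k]$ that are contained in the usual order. Start with the constraint $R$, with $z_i$ in all positions of class $i$. Add $z_j\not\leq z_i$ for all $i<j$, and add $z_i<z_j$ for all $i<j$ with $(i,j)\in p\cap q$.

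Both $p$ and $q$ are solutions, and every solution properly contains $p\cap q$. Hence there is a set $E$ of pairs $i<j$ outside $p\cap q$ that meets every solution. Choose $E$ minimal. No pair of $E$ lies in both $p$ and $q$, so $|E|\geq2$. By minimality, for each $e\in E$ some solution meets $E$ in $e$ only. Pick distinct $e_0,e_1\in E$, and add $z_i\not\leq z_j$ for every other $(i,j)\in E$.
\end{proof}

Each copy of $H$ will store one bit. Copies can only be compared if they lie in similar positions, so we need a version of 3-SAT in which all constraints are local in the following sense.

\begin{definition}\label{def:system}
Let $c,m\geq2$. A \emph{label} is a pair $(a,d)\in[m]^c\times[m]^c$, and its $j$th \emph{letter} is $(a_j,d_j)$. A \emph{$(c,m)$-system} consists of the following.
\begin{enumerate}
\item A digraph on at most $6c+4$ \emph{banks}, with at most one directed path from any bank to any other. Each bank $B$ has a \emph{level} $\lambda(B)\in\{0,1,2,3\}$, and every arc leads to a higher level. Each arc is either \emph{rigid} or has an \emph{index} in $[c]$. The set $J(B)$ of indices on arcs incident to $B$ has size at most two.
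\item A set of \emph{bits}. A bit is a pair of a bank and a label.
\item A set of \emph{nogoods} $(X_1=\alpha_1,\dots,X_l=\alpha_l)$, where $l\in\{2,3\}$, $\alpha_i\in\{0,1\}$, and the $X_i$ are bits whose banks form a directed path. If $l=2$, the arc has an index $j$ and the two labels agree outside letter $j$. If $l=3$, both arcs are rigid and the three labels are equal. No two bits occur together in more than one nogood.
\end{enumerate}
The system is \emph{satisfiable} if some assignment of $0$ and $1$ to the bits matches no nogood.
\end{definition}

\begin{lemma}\label{lem:route}
A 3-CNF formula with $N\geq2$ clauses can be transformed in polynomial time into an equisatisfiable $(c,m)$-system with $c=\Ordo(\sqrt{\log N})$ and $m^{c+4}\leq\sqrt N\cdot2^{\Ordo(\sqrt{\log N})}$.
\end{lemma}
\begin{proof}
We first recall Bene\v{s} routing~\cite{benes}. For a finite alphabet $\Sigma$, every permutation $\pi$ of $\Sigma^c$ is a composition of $2c-1$ permutations that change only letter $1,2,\dots,c,\dots,2,1$, respectively. This is trivial for $c=1$. For $c>1$, call a word without its first letter its \emph{tail}. Form a bipartite multigraph with one edge for each word $w$, from the tail of $w$ to the tail of $\pi(w)$. It is $|\Sigma|$-regular, so by K\H{o}nig's theorem it has a proper edge colouring by $\Sigma$. First replace the first letter of each $w$ by its colour. Then permute the tails within each colour, by induction. Finally, correct the first letter. This takes time polynomial in $|\Sigma|^c$.

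Pad each clause to exactly three literals by repetition. Give each occurrence of a variable its own copy, and join the copies in a cycle by clauses $(\neg x\vee x'\vee x')$. Now each variable occurs at most four times, and there are at most $M=4N$ variables and at most $M$ clauses. Let
\[c=\lceil\sqrt{\log_2 M}\rceil+1,\qquad m=\lceil M^{1/(2c-2)}\rceil\geq2.\]
Then $m^{c+4}\leq2^{c+4}M^{1/2+5/(2c-2)}$, which is the required bound. Labels are words of length $c$ over $\Sigma=[m]^2$. There are at least $M$ tails and at least four letters. Give the variables labels with distinct tails. Give the occurrences of each variable distinct labels with the same tail as that variable. Give the clauses distinct labels.

For each $i\in[3]$, map the label of the $i$th occurrence in each clause to the label of that clause. Extend this injection to a permutation, and route it. For each occurrence we obtain labels $w_0,w_1,\dots,w_{2c+1}$, where $w_0$ is the label of its variable, $w_1$ is its own label, and $w_{2c}=w_{2c+1}$ is the label of its clause. The labels $w_{s-1}$ and $w_s$ agree outside letter $j_s$, where
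\[(j_1,\dots,j_{2c+1})=(1,\;1,2,\dots,c,\dots,2,1,\;1).\]
For fixed $i$ and $s\geq1$, different clauses have different labels $w_s$.

The banks are $B_0$ and $B_{i,s}$ for $i\in[3]$ and $s\in[2c+1]$. Write $B_{i,0}=B_0$. Join $B_{i,s-1}$ and $B_{i,s}$ by an arc of index $j_s$, directed from the bank with even second subscript to the bank with odd second subscript. Add rigid arcs $B_{1,2c+1}\to B_{2,2c+1}\to B_{3,2c+1}$. Even banks have level $0$. Odd banks have level $1$, except that $B_{i,2c+1}$ has level $i$. Every arc of a directed path other than the first is rigid, and no bank has arcs to two of the banks $B_{i,2c+1}$. Hence directed paths are unique.

A variable with label $w_0$ is represented by the bit $X=(B_0,w_0)$. An occurrence of it in position $i$ of a clause gets the bits $Y_s=(B_{i,s},w_s)$ for $s\in[2c+1]$, which no other occurrence uses. We forbid $Y_1=0$ together with the value of $X$ that falsifies the literal. For $s\geq2$ we forbid $Y_s=0$ together with $Y_{s-1}=1$. Each of these nogoods is listed in the direction of its arc. For each clause we forbid that the last bits of its three occurrences are all $1$. This is a $(c,m)$-system.

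A false literal forces all its bits to be $1$, so an assignment that matches no nogood satisfies the formula. Conversely, given a satisfying assignment, set the bits of an occurrence to $1$ exactly when its literal is false.
\end{proof}

A system can have more than $m^{2c}$ bits. We now represent it with roughly $m^c$ events.

\begin{lemma}\label{lem:embed}
If $\Gamma$ is not sortable then a $(c,m)$-system can be transformed in polynomial time into an equisatisfiable instance of $\CSP(\Gamma\cup\{<,\not\leq\})$ with $2^{\Ordo(c)}m^{c+4}$ variables.
\end{lemma}
\begin{proof}
Take $H$, $k$, $e_\alpha=(u_\alpha,v_\alpha)$ and $p_\alpha$ from Lemma~\ref{lem:gadget}. For a bit $X=(B,(a,d))$ and $r\in[k]$, define the \emph{event}
\[X[r]=\bigl(B,\;t,\;a+td,\;\|d\|^2,\;(d_j)_{j\in J(B)}\bigr),\qquad\text{where } t=k\lambda(B)+r.\]
Here $\|\cdot\|$ is the Euclidean norm. We call $t$ the \emph{time} and $a+td$ the \emph{position} of the event. The events are the variables of our instance, and equal tuples are the same variable. Since $t\leq4k$, their number is at most
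\[(6c+4)\cdot k\cdot((4k+1)m)^c\cdot cm^2\cdot m^2=2^{\Ordo(c)}m^{c+4}.\]
For every bit $X$, impose $H$ on $X[1],\dots,X[k]$. For every nogood $(X_1=\alpha_1,\dots,X_l=\alpha_l)$, impose the \emph{links}
\[X_i[v_{\alpha_i}]<X_{i+1}[u_{\alpha_{i+1}}]\qquad(1\leq i<l)\]
and the \emph{test} $X_1[u_{\alpha_1}]\not\leq X_l[v_{\alpha_l}]$.

Given a solution, assign to each bit $X$ a value $\alpha$ with $X[u_\alpha]<X[v_\alpha]$. Such a value exists by Lemma~\ref{lem:gadget}. If a nogood were matched, these comparisons and its links would form a chain that violates its test. So the system is satisfiable.

Conversely, let $\sigma$ be an assignment that matches no nogood. Form a multigraph on the events as follows. For each bit $X$ and all $r<r'$ with $(r,r')\in p_{\sigma(X)}$, add an arc $X[r]\to X[r']$ \emph{owned} by $X$. For each link, add an arc owned by its two bits. All arcs increase time, so reachability is a partial order. To show that it is a solution we prove the following.

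\smallskip
\emph{Claim. Let $X_1,\dots,X_l$ be a single bit ($l=1$) or the bits of a nogood. Then every owner of an arc on a path from an event of $X_1$ to an event of $X_l$ is one of $X_1,\dots,X_l$.}
\smallskip

Directed paths between banks are unique, so the path visits exactly the banks of $X_1,\dots,X_l$ and uses $l-1$ links. List $X_1$, then the owners of the arcs in order, and then $X_l$. Two consecutive bits in this list either share an event or are the two owners of a link on the path.

If $l=2$, let $j$ be the index of the arc between the two banks, and let $\hat x$ denote a vector $x$ with coordinate $j$ deleted. If $l\neq2$, let $\hat x=x$. We have two facts.
\begin{enumerate}
\item[(a)] The two owners of a link on the path have the same $(\hat a,\hat d)$, and so do $X_1$ and $X_l$. This follows from Definition~\ref{def:system}(3).
\item[(b)] Two listed bits that share an event of time $t$ have the same $\|d\|$ and the same $a+td$. If $l=2$ they also have the same $d_j$, since $j\in J(B)$ for both banks, and hence the same $j$th letter.
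\end{enumerate}
It follows that $\|\hat d\|$ is the same for all listed bits.

Let $(a^*,d^*)$ be the label of $X_1$. Suppose that the $s$th arc increases time by $\tau_s>0$ and has an owner with label $(a^s,d^s)$. It then changes the position, with coordinate $j$ deleted if $l=2$, by $\tau_s\hat d^s$. For links this uses (a). Comparing the two ends of the path, again by (a), gives
\[\sum_s\tau_s\hat d^s=\Bigl(\sum_s\tau_s\Bigr)\hat d^*.\]
Since all the norms are equal,
\[\sum_s\tau_s\|\hat d^s-\hat d^*\|^2=2\Bigl(\sum_s\tau_s\Bigr)\|\hat d^*\|^2-2\Bigl\langle\sum_s\tau_s\hat d^s,\;\hat d^*\Bigr\rangle=0.\]
So all listed bits have $\hat d=\hat d^*$. Going along the list and using (a) and (b), they all have $\hat a=\hat a^*$ as well. If $l\neq2$, they therefore all have the label of $X_1$, and the claim follows because a bit is determined by its bank and its label. If $l=2$, then by (b) the $j$th letter is that of $X_1$ before the link and that of $X_2$ after it. This proves the claim.

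\smallskip
For $l=1$ the claim shows that reachability induces exactly $p_{\sigma(X)}$ on the events of each bit $X$. So all copies of $H$ are satisfied. The links hold by construction. Suppose that the test of a nogood fails, so that there is a path from $X_1[u_{\alpha_1}]$ to $X_l[v_{\alpha_l}]$. By the claim, its links join consecutive bits among $X_1,\dots,X_l$. Two bits share at most one nogood, so these are the links of this very nogood. Hence, for each $i$, the path goes from $X_i[u_{\alpha_i}]$ to $X_i[v_{\alpha_i}]$ along arcs of $p_{\sigma(X_i)}$. Then $e_{\alpha_i}\in p_{\sigma(X_i)}$, which means $\sigma(X_i)=\alpha_i$. So $\sigma$ matches the nogood, a contradiction.
\end{proof}

Putting the lemmas together gives the classification.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a poset language.
\begin{enumerate}
\item If $\Gamma$ is sortable then $\CSP(\Gamma)$ is solvable in $\Ordo^*((0.531n)^n)$ time and polynomial space. Moreover, it is in P, or it is NP-complete and has exponent $1$ under SH.
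\item If $\Gamma$ is not sortable then 3-SAT with $N$ clauses reduces in polynomial time to $\CSP(\Gamma)$ with $\sqrt N\cdot2^{\Ordo(\sqrt{\log N})}$ variables. The problem is solvable in $2^{\Ordo(n^2)}$ time, and it has exponent $2$ if and only if SH holds.
\end{enumerate}
In particular, under SH, every Poset-SAT problem is in P, has exponent $1$, or has exponent $2$.
\end{theorem}
\begin{proof}
Part (1) follows from Lemma~\ref{lem:alg} and the linear-size reduction given by Theorem~\ref{thm:KP}(2).

The reduction in (2) is the composition of Lemmas~\ref{lem:route}, \ref{lem:embed} and~\ref{lem:binary}. A $2^{\Ordo(n^{2-\eps})}$ time algorithm would therefore solve 3-SAT in $2^{N^{1-\eps/2+o(1)}}$ time and refute SH.

For the upper bounds, use the $\nu=n^2$ Boolean variables $b_{xy}$ from Lemma~\ref{lem:alg}. Reflexivity, transitivity and all constraints can be written as a $K$-CNF formula, where $K$ depends only on $\Gamma$. Exhaustive search takes $2^{\Ordo(n^2)}$ time. Now suppose that SH fails for some $\eps\in(0,1)$. Sparsify the formula with $\eta=\nu^{-\delta}$, and convert each resulting formula to 3-CNF. This gives at most $2^{\nu^{1-\delta}}$ formulas with $\Ordo(\nu^{1+C\delta})$ clauses each. If $\delta>0$ is so small that $(1+C\delta)(1-\eps)\leq1-\delta$, then all of them can be solved in total time $2^{\Ordo(\nu^{1-\delta})}=2^{\Ordo(n^{2-2\delta})}$.
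\end{proof}

\section{The Region Connection Calculus}\label{sec:rcc}

We use the set interpretation of RCC-5. A \emph{region} is a non-empty subset of a fixed infinite set. The five basic relations are equality, proper inclusion and its converse, disjointness, and partial overlap, and RCC-5 consists of all their unions. It is solvable in $2^{\Ordo(n\log n)}$ time~\cite{JLO}. Compared with partial orders, the only change is that incomparability is split in two. We show that this suffices to destroy the gap in Theorem~\ref{thm:main}.

\subsection{Definitions}

\begin{definition}
Let $r\geq1$. A \emph{switch} is a tuple $(x_0,\dots,x_r)$. It is \emph{on} if $x_0\subsetneq\dots\subsetneq x_r$, and \emph{off} if the regions $x_i$ are pairwise disjoint. The relation $S_r$, of arity $3(r+1)$, holds for three switches if one is on and the other two are off. The language $\Delta_r$ consists of RCC-5 and $S_r$.
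\end{definition}

\subsection{The algorithm}

An instance may mention $n^{r+1}$ switches, but their states can be recovered from a short sketch of each region. We use the random-order sketches of Cohen~\cite{cohen}, and a growth argument familiar from distance oracles~\cite{TZ}.

\begin{lemma}\label{lem:rccalg}
$\CSP(\Delta_r)$ is solvable in deterministic $2^{\Ordo(n^{1+1/r}\log^2n)}$ time.
\end{lemma}
\begin{proof}
Assume $n\geq2$, and let $K=\lceil3n^{1/r}\ln n\rceil$. Enumerate all ways of giving each variable $x$ a set $L(x)\subseteq V$ of size at most $K$. There are at most $(n+1)^{Kn}$ of them. For each, declare a switch $(x_0,\dots,x_r)$ of the instance to be on if $L(x_{i-1})\cap L(x_i)\neq\emptyset$ for some $i\in[r]$, and off otherwise. If each $S_r$-constraint has exactly one switch declared on, replace the $S_r$-constraints by the inclusion and disjointness constraints that express the declared states, and solve the resulting RCC-5 instance. Accept if any of these instances is satisfiable. This takes the stated time, and only satisfiable instances are accepted.

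Now let $f$ be a solution. We show that some choice of $L$ declares all states as they are in $f$. Let $D(x)=\{v\in V:f(v)\subseteq f(x)\}$, so that $1\leq|D(x)|\leq n$. Order $V$ uniformly at random. Let $L(x)$ be the first $K$ elements of $D(x)$, or all of them if there are fewer. Call a pair $(x,y)$ \emph{close} if $D(x)\subseteq D(y)$ and $|D(y)|\leq n^{1/r}|D(x)|$. For a close pair, $L(y)$ misses $D(x)$ with probability at most $(1-n^{-1/r})^K\leq n^{-3}$. Hence there is an order in which this happens for no close pair. In that order, the first element of $D(x)$ lies in $L(x)\cap L(y)$ for every close pair.

If a switch is on in $f$, then $D(x_0)\subseteq\dots\subseteq D(x_r)$. So some pair $(x_{i-1},x_i)$ is close, and the switch is declared on. If it is off in $f$, then the sets $D(x_i)$ are pairwise disjoint, because regions are non-empty. So it is declared off.
\end{proof}

\subsection{The lower bound}

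It remains to find $\Omega(n^{1+1/r})$ switches on $n$ variables that can be set independently.

\begin{lemma}\label{lem:rcclow}
3-SAT with $N$ clauses reduces in polynomial time to $\CSP(\Delta_r)$ with $\Ordo(N^{r/(r+1)})$ variables.
\end{lemma}
\begin{proof}
Pass to an instance of positive 1-in-3-SAT with $\Ordo(N)$ variables. Name them by distinct words $w=(w_0,\dots,w_r)\in[q]^{r+1}$, where $q=\Ordo(N^{1/(r+1)})$. For $0\leq i\leq r$, let $x_i(w)$ be the word $w$ with coordinate $i$ replaced by a blank, and say that it lies in \emph{layer} $i$. These at most $(r+1)q^r$ words are our variables. Represent $w$ by the switch $(x_0(w),\dots,x_r(w))$, and each 1-in-3 constraint by $S_r$. A solution yields a 1-in-3 assignment, in which $w$ is true when its switch is on.

Conversely, take a 1-in-3 assignment. For each true $w$, draw arcs $x_0(w)\to\dots\to x_r(w)$. Let the region of a variable $x$ be the set of variables from which $x$ is reachable, including $x$ itself. The switch of each true $w$ is then on.

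Suppose that the regions of $x_i(w)$ and $x_j(w)$, where $i<j$, share an element $z$. We show that $w$ is true. Arcs into layers below $j$ preserve coordinate $j$, so the path from $z$ to $x_i(w)$ gives $z_j=w_j$. The path from $z$ to $x_j(w)$ ends with an arc $x_{j-1}(w')\to x_j(w')=x_j(w)$ for some true $w'$. Thus $w'$ agrees with $w$ outside coordinate $j$. The earlier part of this path gives $w'_j=z_j=w_j$, so $w'=w$. Hence the switch of each false $w$ is off, and all constraints are satisfied.
\end{proof}

\begin{theorem}\label{thm:rcc}
For every integer $r\geq1$, $\CSP(\Delta_r)$ has exponent at most $1+1/r$. Under SH its exponent is exactly $1+1/r$.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:rccalg}. By Lemma~\ref{lem:rcclow}, a $2^{\Ordo(n^{1+1/r-\eps})}$ time algorithm would solve 3-SAT in $2^{\Ordo(N^{1-\eps r/(r+1)})}$ time.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conc}

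Under SH, enumerating ordered partitions solves every Poset-SAT problem whose exponent is below $2$, and four closure properties tell us which problems these are. For all other languages, even a polynomial-time translation to SAT must use $n^{2-o(1)}$ Boolean variables. Expansions of RCC-5 behave differently and have infinitely many exponents.

Our classification ignores factors $n^{o(1)}$ in the exponent. In particular, it does not improve the running time for \pot{} itself, and it does not say which sortable languages are solvable in $2^{\Ordo(n)}$ time. A lower bound at that scale is likely to need a sharper assumption than SH.

Two further questions seem approachable. First, are $0$, $1$ and the numbers $1+1/r$ the only exponents of expansions of RCC-5, and what happens for RCC-8? In both of our lower bounds the exponent was given by an extremal quantity, the number of gadgets on $n$ variables that can be set independently, and we do not know whether this is always so. Second, is there a gap theorem for other homogeneous structures, such as the random graph? Our reduction uses transitivity to express clauses, so a structure without it would need a different argument.

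\end{document}
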